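# A Short Convergence Proof for the Linearized Alternating Direction Method of Multipliers with Fixed or Adaptive Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qiao, Zhang, Lu, and Su stated convergence theorems for the Linearized Alternating Direction Method of Multipliers (LADMM) and its line-search variant (AdaLADMM) on non-convex compositely regularized problems. We prove both theorems by one short argument. The usual analysis estimates the multiplier in terms of the gradient in order to minorize a potential function by a coercive function, which works only for a large penalty parameter. We show that this stage can be omitted. If the potential decreases, the multiplier can grow only inside a fixed ball, so descent alone implies every other conclusion, whatever the penalty. The argument also lowers the penalty threshold for LADMM and closes a gap in the published proof for AdaLADMM.

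**Key words:** linearized alternating direction method of multipliers; non-convex regularization; bounded multipliers; line search

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ f(x):=l(x)+r(Fx),\tag{1}$$

in which $l$ is a smooth loss, $r:\mathbb R^m\to\mathbb R$ is a regularizer that may be non-convex and non-smooth, and $F\in\mathbb R^{m\times d}$. LADMM works on the equivalent form

$$\min_{x,z}\ l(x)+r(z)\quad\text{s.t.}\quad Fx-z=0,\tag{2}$$

using gradients of $l$ and proximal points of $r$.

Theorem 1 of Qiao et al. [1] asserts that, for a large fixed penalty, the iterates are bounded, the residuals vanish, all limit points are critical, and the smallest squared step among $n$ iterations is $O(1/n)$ with an explicit constant. Their Theorem 2 asserts the same for a penalty chosen by line search.

Their proof has two quantitative stages, each with its own multiplier estimate and its own condition on the penalty. The first shows that a potential function decreases. The second bounds the potential from below by an auxiliary coercive function $l-\beta_0\|\nabla l\|^2$, up to a constant.

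We remove the second stage. Written with a completed square, the inequality used for descent already shows that

$$\|\lambda^{k+1}\|\le\max\{\|\lambda^k\|,M\}$$

for the multipliers $\lambda^k$, with a constant $M$ that never has to be computed. The second estimate, the auxiliary function, and the second condition on the penalty are then unnecessary. Moreover, the reasoning does not depend on why the potential decreases, so the adaptive method needs no separate convergence analysis.

## 2 Related Work

The closest works are Ref. [1], its predecessor [2], and the analysis of proximal ADMM by Li and Pong [3], which allows linearization of a twice differentiable loss. Li and Pong obtain boundedness by the minorization described above [3, Theorem 2]. Boţ and Nguyen [4] treat variable metrics and relaxation, also for a sufficiently large penalty. Mei et al. [5] recently studied the case of $F=I$ and weakly convex $r$. For adaptive penalties in a more general setting, Bolte et al. [6] prove that the penalty stabilizes, assuming that the multipliers are bounded.

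Several of our ingredients come from earlier work.

- Proving descent of an augmented Lagrangian by bounding dual steps with primal steps goes back to Refs. [3, 7, 8]. Our Lemma 2 is a compact version of that computation for the potential of Ref. [1].
- Hong [9, Lemma 3.5] and Gonçalves et al. [10, Lemma 3.8] express the multiplier term through $\|\lambda^{k+1}\|^2-\|\lambda^k\|^2$ and sum over $k$ to bound a potential from below. Those lemmas do not bound the iterates. As we recall, Hong's analysis of increasing penalties in Ref. [9] also singles out the iterations at which the multiplier norm grows, and we claim no priority for that device.
- Passing to the limit in the inequality that defines a proximal step is standard; see, e.g., Refs. [5, 11].

Our contribution is Lemma 3, which derives boundedness directly from descent at an arbitrary penalty, together with the resulting common proof of the two theorems.

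## 3 Preliminaries

The following hypotheses are in force everywhere.

**Assumption 1** The function $l$ is differentiable and $\nabla l$ is Lipschitz continuous with constant $L>0$.

**Assumption 2** $l(x)\to+\infty$ as $\|x\|\to\infty$.

**Assumption 3** $r=r_1-r_2$ with $r_1,r_2:\mathbb R^m\to\mathbb R$ convex, and $r\ge r^*>-\infty$. In particular, $r$ is continuous.

**Assumption 4** $\mu:=\lambda_{\min}(FF^\top)>0$, so that $\|F^\top\lambda\|^2\ge\mu\|\lambda\|^2$ for all $\lambda$.

All four follow from the hypotheses of Ref. [1]. For Assumption 2, note that $l$ dominates the function $\bar l=l-\beta_0\|\nabla l\|^2$, which is assumed there to be coercive for some $\beta_0>0$. We assume neither convexity of $l$ nor existence of a critical point.

As in Ref. [1], a triple $(x^*,z^*,\lambda^*)$ is *critical* for problem (2) if

$$Fx^*=z^*,\qquad F^\top\lambda^*=\nabla l(x^*),\qquad 0\in\partial r_1(z^*)-\partial r_2(z^*)+\lambda^*.\tag{3}$$

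Apart from elementary properties of finite convex functions, we use only the standard consequence of Assumption 1 that $l(x+s)\le l(x)+\langle\nabla l(x),s\rangle+\frac L2\|s\|^2$.

## 4 LADMM

### 4.1 Algorithm

Fix $\delta>L/2$. For $\beta>0$, let

$$\mathcal L_\beta(x,z,\lambda)=l(x)+r(z)-\langle\lambda,Fx-z\rangle+\frac\beta2\|Fx-z\|^2 .$$

A *step with penalty $\beta$* from $(x^k,z^k,\lambda^k)$ is

$$\begin{aligned}
x^{k+1}&=\operatorname*{argmin}_x\ \langle\nabla l(x^k),x\rangle-\langle\lambda^k,Fx\rangle+\frac\beta2\|Fx-z^k\|^2+\frac\delta2\|x-x^k\|^2,\\
\lambda^{k+1}&=\lambda^k-\beta(Fx^{k+1}-z^k),\\
z^{k+1}&\in\operatorname*{argmin}_z\ \mathcal L_\beta(x^{k+1},z,\lambda^{k+1}).
\end{aligned}\tag{4}$$

Both subproblems have continuous coercive objectives, so the step is well defined. LADMM repeats it with a fixed $\beta$ from an arbitrary starting point.

### 4.2 Convergence analysis

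We write

$$s^k=x^{k+1}-x^k,\qquad a=\delta-\frac L2>0,\qquad c_\beta=\frac{3L^2+3\delta^2}{\beta\mu},$$

$$\mathcal L_\beta^k=\mathcal L_\beta(x^k,z^k,\lambda^k),\qquad \Phi_\beta^k=\mathcal L_\beta^k+c_\beta\|s^{k-1}\|^2 .$$

Here $\Phi^k_\beta$, defined for $k\ge1$, is the potential called $\Phi_1$ or $\Phi_2$ in Ref. [1]. All proofs are in the Appendix. The first lemma describes a single step.

**Lemma 1** If step $k$ has penalty $\beta>0$, then

$$F^\top\lambda^{k+1}=\nabla l(x^k)+\delta s^k\tag{5}$$

and

$$\begin{aligned}
\mathcal L_\beta^{k+1}-\frac{\|\lambda^{k+1}-\lambda^k\|^2}{\beta}
&\le l(x^{k+1})+r(z^k)+\frac{\|\lambda^{k+1}\|^2-\|\lambda^k\|^2}{2\beta}\\
&\le\mathcal L_\beta^k-a\|s^k\|^2-\frac\beta2\|Fs^k\|^2 .
\end{aligned}\tag{6}$$

Comparing the two ends of Formula (6) gives descent for a large penalty.

**Lemma 2** If step $k\ge1$ has a penalty $\beta$ with $c_\beta<a$, then, regardless of earlier penalties,

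$$\Phi_\beta^{k+1}\le\Phi_\beta^k-(a-c_\beta)\|s^k\|^2 .$$

The middle expression in Formula (6) gives the rest, with no condition on the size of $\beta$.

**Lemma 3** Let $\beta>0$, $\varepsilon>0$, and $K\ge1$. Suppose that every step $k\ge K$ has penalty $\beta$ and satisfies

$$\Phi_\beta^{k+1}\le\Phi_\beta^k-\varepsilon\|s^k\|^2 .\tag{7}$$

Then:

(i) The sequence $\{(x^k,z^k,\lambda^k)\}$ is bounded, and hence has a limit point.

(ii) $\|x^{k+1}-x^k\|$, $\|z^{k+1}-z^k\|$, and $\|Fx^{k+1}-z^{k+1}\|$ tend to zero.

(iii) Every limit point $(x^*,z^*,\lambda^*)$ is critical, and $f(x^*)=f_\infty:=\lim_k\Phi_\beta^k$.

In addition,

$$\varepsilon\sum_{k\ge K}\|s^k\|^2\le\Phi_\beta^K-f_\infty .\tag{8}$$

**Theorem 1** Let $\delta>L/2$ and $\beta>(3L^2+3\delta^2)/(\mu a)$. Then the LADMM iterates satisfy (i)–(iii), and for all $n\ge1$,

$$\min_{1\le k\le n}\|x^{k+1}-x^k\|^2\le\frac{\Phi_\beta^1-f_\infty}{n(a-c_\beta)} .\tag{9}$$

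This contains Theorem 1 of Ref. [1]. That theorem requires

$$\beta\ge\max\left\{\frac{3L^2+6\delta^2}{\mu a},\ \frac{3}{2\beta_0\mu}\right\},$$

which implies our condition, even in the case of equality. Its bound is $(\Phi_\beta^1-\Phi^*)/(n\delta_{\min})$, where $\Phi^*$ is a lower bound for the potential and $\delta_{\min}=a-c_\beta-3\delta^2/(\beta\mu)$ is taken to be positive. Since $\Phi^*\le f_\infty$ and $\delta_{\min}<a-c_\beta$, Formula (9) implies that bound.

## 5 AdaLADMM

### 5.1 Algorithm

Fix $\sigma\in(0,1)$ and $\eta>1$. At iteration $k\ge1$, AdaLADMM tries step (4) with the penalty accepted at the previous iteration; this is the "last rule" of Ref. [1]. If the criterion below fails, it replaces $\beta$ by $\eta\beta$ and tries again from the same point.

### 5.2 Line-search criterion

A trial with penalty $\beta$ is accepted when

$$\Phi_\beta^{k+1}\le\Phi_\beta^k-\sigma a\|s^k\|^2 .\tag{10}$$

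At $k=0$ the criterion would involve an undefined point $x^{-1}$, so we allow the initial step to have any positive penalty.

### 5.3 Convergence analysis

**Theorem 2** Let $\delta>L/2$. AdaLADMM rejects only finitely many trials, so its accepted penalty equals a constant $\bar\beta$ from some index $K_0\ge1$ on. The iterates satisfy (i)–(iii) with $\beta=\bar\beta$, and for all $n\ge K_0$,

$$\min_{K_0\le k\le n}\|x^{k+1}-x^k\|^2\le\frac{\Phi_{\bar\beta}^{K_0}-f_\infty}{(n-K_0+1)\,\sigma a}.\tag{11}$$

Theorem 2 of Ref. [1] is the case $\delta=L/2+\beta_0$, with $n-K_0$ in place of $n-K_0+1$ and $\Phi^*=\bar l^*+r^*$ in place of $f_\infty$, where $\bar l^*$ is a lower bound for $\bar l$. It follows from Formula (11), because $f_\infty$ is a value of $f$ and $f\ge\bar l^*+r^*$.

It matters here that Lemma 3 holds for every penalty. The proof in Ref. [1] applies the coercive minorant at $\bar\beta$. That minorant is established only above a threshold, which the line search need not reach.

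For a small penalty, no such minorant need exist. Take $d=m=1$, $F=1$, $l(x)=x^2/2$, and $r=0$. One step from $(t,t,t)$ leads to $(t,\,t-t/\beta,\,t)$, where $\Phi_\beta^1=(1-1/\beta)t^2/2$. For $\beta<1$ this is unbounded below in $t$, while the run with $t=0$ accepts that same $\beta$ forever. Lemma 3 closes the gap because it uses only descent along the actual run.

## 6 Conclusion

For LADMM with a coercive loss, sufficient decrease of the potential implies bounded iterates, vanishing residuals, criticality of limit points, and the $O(1/n)$ bound. A large fixed penalty and a line search are two ways of securing this decrease. Neither requires a separate lower estimate of the potential.

## Appendix

### A.1 Proof of Lemma 1

Equation (5) is the optimality condition for $x^{k+1}$ with the update of $\lambda$ substituted. Completing the square and using the same update, we have, for every $x$,

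$$\mathcal L_\beta(x,z^k,\lambda^k)=l(x)+r(z^k)+\frac{\|\lambda^{k+1}+\beta F(x^{k+1}-x)\|^2-\|\lambda^k\|^2}{2\beta}.$$

Thus the middle expression in Formula (6) is $H:=\mathcal L_\beta(x^{k+1},z^k,\lambda^k)$. Taking $x=x^k$ and applying Eq. (5) gives

$$\begin{aligned}
\mathcal L_\beta^k-H&=l(x^k)-l(x^{k+1})+\langle\nabla l(x^k)+\delta s^k,s^k\rangle+\frac\beta2\|Fs^k\|^2\\
&\ge a\|s^k\|^2+\frac\beta2\|Fs^k\|^2 .
\end{aligned}$$

For the other inequality, the minimality of $z^{k+1}$ gives

$$\mathcal L_\beta^{k+1}\le\mathcal L_\beta(x^{k+1},z^k,\lambda^{k+1})=H+\frac{\|\lambda^{k+1}-\lambda^k\|^2}{\beta}.\qquad\square$$

### A.2 Proof of Lemma 2

Let $G=(FF^\top)^{-1}F$, so that $GF^\top=I$ and $\|G\|^2=1/\mu$. Equation (5) does not involve the penalty, and at steps $k$ and $k-1$ it yields

$$\lambda^{k+1}-\lambda^k=G\big(\nabla l(x^k)-\nabla l(x^{k-1})\big)-\delta Gs^{k-1}+\delta(FF^\top)^{-1}Fs^k .$$

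Since $\|u+v+w\|^2\le3(\|u\|^2+\|v\|^2+\|w\|^2)$,

$$\frac{\|\lambda^{k+1}-\lambda^k\|^2}{\beta}\le c_\beta\|s^{k-1}\|^2+\frac{3\delta^2}{\beta\mu^2}\|Fs^k\|^2 .$$

From $c_\beta<a<\delta$ we get $\beta\mu>3\delta$, so the last coefficient is less than $\beta/2$. Formula (6) now gives $\mathcal L_\beta^{k+1}\le\Phi_\beta^k-a\|s^k\|^2$. Add $c_\beta\|s^k\|^2$ to both sides. $\square$

### A.3 Proof of Lemma 3

(i) Put $C=\Phi_\beta^K-r^*$. For $k\ge K$ we have $\mathcal L^k_\beta\le\Phi_\beta^k\le\Phi_\beta^K$, so the second inequality in Formula (6) gives

$$l(x^{k+1})+a\|s^k\|^2\le C+\frac{\|\lambda^k\|^2-\|\lambda^{k+1}\|^2}{2\beta}.\tag{12}$$

Consider the indices $k\ge K$ with $\|\lambda^{k+1}\|\ge\|\lambda^k\|$. For these, the left side is at most $C$. Since $l$ is coercive and therefore bounded below, $x^{k+1}$, $s^k$, and $x^k$ are bounded over these indices. By Eq. (5) and Assumption 4, so is $\|\lambda^{k+1}\|$, say by $M$. Hence

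$$\|\lambda^{k+1}\|\le\max\{\|\lambda^k\|,M\}\qquad\text{for every }k\ge K,$$

and $\{\lambda^k\}$ is bounded. Formula (12) then bounds the whole sequence $\{x^k\}$. Finally, $z^k=Fx^{k+1}+(\lambda^{k+1}-\lambda^k)/\beta$ is bounded too.

(ii) By (i) and continuity, the non-increasing sequence $\{\Phi_\beta^k\}_{k\ge K}$ has a finite limit $f_\infty$. Summing Formula (7) proves Formula (8), so $s^k\to0$. Equation (5) and Assumptions 1 and 4 then give $\lambda^{k+1}-\lambda^k\to0$, that is, $Fx^{k+1}-z^k\to0$. Subtracting $Fs^k$ gives $Fx^k-z^k\to0$. The last two limits together give $z^{k+1}-z^k\to0$.

(iii) Pass to a subsequence converging to $(x^*,z^*,\lambda^*)$. By (ii) and Eq. (5), we have $Fx^*=z^*$, $F^\top\lambda^*=\nabla l(x^*)$, and $f_\infty=f(x^*)$. For $k>K$ and any $v$, we have $\mathcal L_\beta^k\le\mathcal L_\beta(x^k,z^*+v,\lambda^k)$. In the limit,

$$r(z^*)\le r(z^*+v)+\langle\lambda^*,v\rangle+\frac\beta2\|v\|^2 .$$

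Choose $g\in\partial r_2(z^*)$. For $0<t\le1$, convexity of $r_1$ and the last inequality at $tv$ give

$$r_1(z^*+v)-r_1(z^*)\ge\frac{r_1(z^*+tv)-r_1(z^*)}{t}\ge\langle g-\lambda^*,v\rangle-\frac{\beta t}2\|v\|^2 .$$

Letting $t\downarrow0$ shows that $g-\lambda^*\in\partial r_1(z^*)$, which is the remaining condition in Formula (3). $\square$

### A.4 Proof of Theorem 1

The hypothesis says that $c_\beta<a$. By Lemma 2, Lemma 3 applies with $K=1$ and $\varepsilon=a-c_\beta$. Formula (9) follows from Formula (8). $\square$

### A.5 Proof of Theorem 2

By Lemma 2, a trial is accepted whenever $c_\beta\le(1-\sigma)a$. Each rejection divides $c_\beta$ by $\eta$, and nothing else changes it, so there are finitely many rejections. By Formula (10), Lemma 3 applies with $\beta=\bar\beta$, $K=K_0$, and $\varepsilon=\sigma a$. Formula (11) follows from Formula (8). $\square$

The pseudocode of Ref. [1] also caps the number of trials per iteration. The same proof covers that version, with $K_0$ taken after the last rejection, because Eq. (5) holds for rejected trials as well.
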